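# Learning Well-Conditioned Gaussian Bayesian Networks up to Spectral Equivalence via Hadamard Products, without Faithfulness or Sparsity

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Without faithfulness, the edges of a Gaussian Bayesian network are not identifiable. We show that its weighted Laplacian is, up to a factor. If the correlation matrix has condition number at most $\kappa$, a normalized Hadamard product of correlation and partial correlation approximates the Laplacian of every generating network within a factor $\kappa$. No function of the distribution has a better worst-case factor. We then estimate this Laplacian from $n$ observations of $p$ variables, for bounded $\kappa$ and $\log p\le n\le p^2$. Allowing any fixed factor above $\kappa^3$, the minimax additive error is of order $\min\{1,\sqrt{p\log p}/n\}$, with no sparsity assumption. It falls to $\min\{1,s\log p/n\}$ if the Hadamard product has $s\le p^{1/2-\eta}$ nonzero entries per row. Any fixed factor above $\kappa$ is attainable, with vanishing additive error, from $p^{1-\eta'}$ observations for some $\eta'>0$.**

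*Index Terms*—**structure learning, Bayesian networks, Hadamard product, faithfulness, graph Laplacian, minimax rate**

## I. Introduction

Networks inferred from data are often used through their global features. In brain imaging, one asks which regions form modules and where the bottlenecks lie. The network of interest is that of direct influences, commonly modelled by a directed acyclic graph (DAG).

Let $Y=(Y_1,\dots,Y_p)$ be centered and Gaussian, with unit variances and invertible correlation matrix $R=(r_{ij})$. A DAG $G$ *generates* $Y$ if

$$Y_v=\sum_{u\in\mathrm{pa}(v)}b_{vu}Y_u+\sqrt{\omega_v}\,\xi_v, \tag{1}$$

where the $\xi_v$ are independent standard normal variables. We weight the edge $u\to v$ by its signal-to-noise ratio $b_{vu}^2/\omega_v$. The Laplacian of the resulting undirected graph is denoted by $L_G$.

Common causes create false edges in the correlation graph, and common effects create false edges in the partial correlation graph. Ashurbekova, Achard and Forbes [1] therefore keep the edges present in both. These form the support of $\mathcal H=R\circ\Gamma$, where $\Gamma$ is the partial correlation matrix. They propose this *Hadamard graph* as a compromise when the dependence structure is unknown.

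The Hadamard graph does not always have the edges of $G$. Correlated parents stay joined, and true edges disappear when paths cancel. No other rule can always succeed, since DAGs with different edges may generate the same distribution. The usual remedy is to assume that $G$ is sparse and that the distribution is faithful to it. We ask what can be learned with neither assumption.

Call a symmetric matrix $\widehat L$ a *$(K,\delta)$-approximation* of $L_G$ if

$$L_G-\delta I\ \preceq\ \widehat L\ \preceq\ KL_G+\delta I. \tag{2}$$

It gives the weight of every cut $(S,S^c)$ simultaneously, up to the factor $K$ and an error $\delta|S|$. It also gives every Laplacian eigenvalue, up to the factor $K$ and an error $\delta$.

Assume that the eigenvalues of $R$ lie in $[m,M]$, with $0<m<1<M$, and put $\kappa=M/m$. We prove the following.

- The normalized Hadamard graph gives a $(\kappa,0)$-approximation for every DAG that generates $Y$. The factor $\kappa$ is optimal in the worst case (Theorem 1).
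- Up to scale, it is the only graph whose cuts are a locally bounded function of the canonical correlations across them (Theorem 2).
- For fixed $m,M$, fixed $K>\kappa^3$ and $\log p\le n\le p^2$, the best possible $\delta$ is of order $\min\{1,\sqrt{p\log p}/n\}$. Sparsity of $\mathcal H$ alone improves this rate (Theorem 5).
- Every fixed $K>\kappa$ is attainable, with $\delta\to0$, from polynomially fewer observations than variables (Theorem 3).

Thus the cuts of a well-conditioned network with order $p^2$ unknown edges can be approximated from about $\sqrt{p\log p}$ observations, even when no single edge is detectable.

Section II reviews related results. Section III compares the Hadamard graph with the network, and Section IV treats estimation. Section V gives three examples.

## II. Prior work

The PC algorithm is consistent in high dimensions under sparsity and strong faithfulness [12], a restrictive assumption [22]. Weaker conditions include $k$-triangle-faithfulness [20], the sparsest Markov representation condition [17] and connected-collider faithfulness [10]. Other approaches constrain the noise variances [8] or require a polytree [15]. These works aim at individual edges or their effects. We know of no earlier structural guarantee covering all well-conditioned Gaussian DAGs with $n\ll p$.

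Fiedler [7] proved that $R\circ R^{-1}\succeq I$. Boege et al. [4] showed that distinct components of the Hadamard graph are independent, which corresponds to a cut of weight zero below. Pratt [16] characterized the product of a regression coefficient and a correlation by axioms, and Theorem 2 is in that spirit.

Our edge weights are close to the causal strengths of [11]. The identity in Theorem 1 is elementary and is related to perturbation bounds for Cholesky factors [21]. We have not found it used in structure learning.

Spectral approximation of graphs comes from [19], [2], and has been applied to totally positive Gaussian models [6]. Powers of correlations are common in gene network analysis [24]. Our statistical proofs use three known ideas:

- concentration of masked sample covariances [14], [5];
- unbiased estimation of polynomial approximations to an inverse covariance [13];
- mixture lower bounds for detection in regression [9].

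## III. The Hadamard graph as an approximation of the network

For symmetric $W$, let $\mathcal L(W)=\mathrm{diag}(W\mathbf 1)-W$, so that

$$x^T\mathcal L(W)x=\sum_{i<j}W_{ij}(x_i-x_j)^2 .$$

Increasing the entries of $W$ increases $\mathcal L(W)$ in the order $\preceq$.

Write $\Theta=(\theta_{ij})=R^{-1}$. For $i\ne j$, the entries of $\mathcal H$ are $h_{ij}=-r_{ij}\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$. We give the Hadamard graph the weights

$$w_{ij}=h_{ij}\sqrt{\theta_{ii}\theta_{jj}}=-r_{ij}\theta_{ij},$$

which may be negative. The rows of $R\circ\Theta$ sum to one, so its Laplacian is

$$L_H=\mathcal L(-R\circ\Theta)=R\circ\Theta-I .$$

We also set $L_R=\mathcal L(R\circ R)$ and $L_\Theta=\mathcal L(\Theta\circ\Theta)$. For a vector $x$, we write $D=\mathrm{diag}(x)$ and $[D,A]=DA-AD$.

**Proposition 1.** *If the eigenvalues of $R$ lie in $[m,M]$, then*

$$m^2L_H\preceq L_R\preceq M^2L_H,\qquad m^2L_\Theta\preceq L_H\preceq M^2L_\Theta .$$

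*If moreover $\alpha\le-\mu^2g'(\mu)\le\beta$ on $[m,M]$, then $\alpha L_H\preceq\mathcal L(-R\circ g(R))\preceq\beta L_H$.*

*Proof.* Let $\mu_a$ be the eigenvalues of $R$, and let $\widetilde D$ be $D$ in an orthonormal eigenbasis. For any functions $f,g$,

$$x^T\mathcal L(f(R)\circ g(R))x=\tfrac12\langle[D,f(R)],[D,g(R)]\rangle=\tfrac12\sum_{a,b}\widetilde D_{ab}^2\,(f(\mu_a)-f(\mu_b))(g(\mu_a)-g(\mu_b)).$$

For $L_R$, $L_H$ and $L_\Theta$, the coefficient of $\frac12\widetilde D_{ab}^2(\mu_a-\mu_b)^2$ is respectively $1$, $(\mu_a\mu_b)^{-1}$ and $(\mu_a\mu_b)^{-2}$. This gives the first claims. For the last, integrate the bounds on $g'$ between $\mu_a$ and $\mu_b$. ☐

For a DAG $G$, let $m_G$ and $M_G$ be the smallest and largest eigenvalues among the correlation matrices of its nonempty parent sets. Both are set to $1$ if $G$ has no edge. By interlacing, $m\le m_G\le M_G\le M$.

**Theorem 1.** *(a) For every DAG $G$ that generates $Y$ and every $x\in\mathbb R^p$,*

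$$x^TL_Hx=\sum_v\frac1{\omega_v}\mathrm{Var}\Big(\sum_{u\in\mathrm{pa}(v)}(x_u-x_v)b_{vu}Y_u\Big). \tag{3}$$

*Consequently $m_GL_G\preceq L_H\preceq M_GL_G$. In particular, $L_H=L_G$ if the parents of each vertex are uncorrelated.*

*(b) Let $0<m<1<M$ and $K<M/m$. Some correlation matrix with eigenvalues in $[m,M]$ is generated by two DAGs whose Laplacians have no common $(K,0)$-approximation.*

*Proof.* (a) Put $a_v=(e_v-\sum_ub_{vu}e_u)/\sqrt{\omega_v}$, so that $a_v^TY=\xi_v$ and $\Theta=\sum_va_va_v^T$. Then

$$x^T(R\circ\Theta)x=\mathrm{tr}(DRD\Theta)=\sum_v\mathrm{Var}\big((Da_v)^TY\big).$$

Write $Da_v=x_va_v+z_v$. The vector $z_v$ is supported on $\mathrm{pa}(v)$, with entries $-(x_u-x_v)b_{vu}/\sqrt{\omega_v}$. Since $\xi_v$ is independent of the parents of $v$, the $v$th variance equals $x_v^2+z_v^TRz_v$. This proves (3). The inequalities follow from $x^TL_Gx=\sum_v|z_v|^2$.

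(b) Choose $m<m'<1<M'<M$ with $M'/m'>K$. Take two equicorrelated blocks $S$ and $S^c$ of size $N$, in which the constant vector has eigenvalue $m'$ and $M'$ respectively. Their other eigenvalues tend to $1$ as $N$ grows. Give all pairs across the blocks the same correlation $\epsilon>0$. For large $N$ and then small $\epsilon$, the spectrum lies in $[m,M]$.

Obtain $G$ by regressing each variable on its predecessors, with $S$ placed first, and take $x=\mathbf 1_S$. Then $z_v=0$ for $v\in S$. For $v\notin S$, symmetry makes $z_v$ a multiple of $\mathbf 1_S$. Hence $x^TL_Hx=m'x^TL_Gx$, and this is positive.

Placing $S^c$ first gives a DAG $G'$ with $x^TL_Hx=M'x^TL_{G'}x$. Thus $x^TL_Gx>Kx^TL_{G'}x$, which excludes a common approximation. ☐

Identity (3) needs no eigenvalue bound. It says that the total signal-to-noise ratio crossing a cut is the same for all DAGs that generate $Y$.

This quantity also has a form that involves no DAG. Let $\rho_1,\rho_2,\dots$ be the nonzero canonical correlations between $Y_S$ and $Y_{S^c}$. The eigenvalues of $R_{SS}\Theta_{SS}$ other than $1$ are the numbers $(1-\rho_k^2)^{-1}$. Therefore

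$$\mathbf 1_S^TL_H\mathbf 1_S=\mathrm{tr}(R_{SS}\Theta_{SS})-|S|=\sum_k\frac{\rho_k^2}{1-\rho_k^2}, \tag{4}$$

which is the Hotelling–Lawley trace.

Many measures of dependence, including mutual information, are functions of the canonical correlations. The next result shows that only the multiples of (4) can be represented by a graph.

**Theorem 2.** *Let $J$ be a real function on finite multisets of numbers in $(0,1)$. Assume that $J(\emptyset)=0$ and that $J(\{\rho\})$ is bounded when $\rho$ stays away from $1$. Suppose that every nondegenerate Gaussian vector admits real edge weights whose total across each cut equals $J$ of the nonzero canonical correlations across it. Then these weights are $c\,w_{ij}$, for a constant $c$ depending only on $J$.*

*Proof.* Write $f(t)=J(\{\rho\})$ for $t=\rho^2/(1-\rho^2)$, with $f(0)=0$. In any weighted graph on four vertices, the four single-vertex cuts and the three balanced cuts have the same sum, since each edge is counted twice on both sides. We apply this to three distributions.

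Two independent pairs with correlations $\rho,\rho'$ give $J(\{\rho,\rho'\})=f(t)+f(t')$.

Next take a vertex with three independent parents and edge weights $x,y,z$. Every cross-covariance has rank at most one, so Theorem 1 and (4) give

$$f(x+y+z)+f(x)+f(y)+f(z)=f(x+y)+f(y+z)+f(x+z).$$

Thus $f(x+y)-f(x)-f(y)$ is additive in each variable. It is locally bounded, so it equals $2c'xy$ for some $c'$. Then $f(t)-c't^2$ is additive and locally bounded, whence $f(t)=ct+c't^2$.

Finally take $R_0\otimes R_0$, where $R_0$ is the $2\times2$ correlation matrix with correlation $1/\sqrt2$. Each single-vertex cut has $t=3$. Two balanced cuts have two canonical correlations, both with $t=1$. The third has a single one, $2\sqrt2/3$, with $t=8$. So $4f(3)=4f(1)+f(8)$, which forces $c'=0$.

Hence $J$ agrees with $c$ times (4) whenever $|S|\le2$. These cuts determine the weights: twice the weight of $ij$ is $\mathrm{cut}(\{i\})+\mathrm{cut}(\{j\})-\mathrm{cut}(\{i,j\})$. ☐

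Proposition 1 already covers undirected graphical models and covariance graphs, with weights $\theta_{ij}^2$ and $r_{ij}^2$. Hidden common causes can be included through ancestral graphs [18].

**Proposition 2.** *Let $Y=BY+\varepsilon$, with $B$ acyclic and $\mathrm{Cov}(\varepsilon)=\Omega$. Assume that $\Omega_{uv}=0$ whenever $u$ is a proper ancestor of $v$, and that $R$ and $\Omega$ have eigenvalues in $[m,M]$. Let $L_G$ be the Laplacian with weights $b_{vu}^2$ on directed edges and $\Omega_{uv}^2$ on bidirected edges. Then $C^{-1}L_G\preceq L_H\preceq CL_G$, where $C$ depends only on $m,M$.*

*Proof.* Put $A=I-B$. From $ARA^T=\Omega$ we get $\|A\|,\|A^{-1}\|\le\sqrt\kappa$. Also

$$x^TL_Gx=\|[D,A]\|_F^2+\tfrac12\|[D,\Omega]\|_F^2,\qquad x^TL_Rx=\tfrac12\|[D,R]\|_F^2 .$$

If $u$ is a parent of $v$, then $(AR)_{vu}=\mathrm{Cov}(\varepsilon_v,Y_u)=0$. So $[D,A]$ is orthogonal to $[D,AR]=[D,A]R+A[D,R]$. This yields $m\|[D,A]\|_F\le\sqrt\kappa\,\|[D,R]\|_F$.

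The product rule, applied to $\Omega=ARA^T$ and $R=A^{-1}\Omega A^{-T}$, gives

$$\|[D,\Omega]\|_F\le2M\sqrt\kappa\,\|[D,A]\|_F+\kappa\|[D,R]\|_F,$$
$$\|[D,R]\|_F\le2M\sqrt\kappa\,\|[D,A]\|_F+\kappa\|[D,\Omega]\|_F .$$

Thus $L_G$ and $L_R$ agree up to constant factors, and Proposition 1 applies. ☐

## IV. Estimation of the network Laplacian

Throughout this section, $p\ge3$ and the eigenvalues of $R$ lie in $[m,M]$. The constants $C$ may depend on $m,M$ and on the fixed parameters $\epsilon,k,q,K$, but on nothing else.

Let $\widehat R_0,\widehat R_1,\dots$ be the sample second-moment matrices of independent batches of $n$ observations. Put $\mathrm{sym}(A)=(A+A^T)/2$. Without sparsity, we use the estimators

$$\widehat L=\mathcal L(\widehat R_0\circ\widehat R_1),\qquad \widehat L_k=\mathcal L\big(-\widehat R_0\circ\mathrm{sym}(\widehat\Theta_k)\big),$$

where

$$\widehat\Theta_k=\frac1M\sum_{j=0}^k\Big(I-\frac{\widehat R_1}M\Big)\cdots\Big(I-\frac{\widehat R_j}M\Big).$$

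The matrix $\widehat\Theta_k$ is a truncated Neumann series for $\Theta$. No sample matrix is inverted.

We first collect the concentration bounds, for $\sqrt p\le n\le p^2$. Put $\ell=\lceil2\log p\rceil$ and $\|Z\|_\ell=(\mathbb E\|Z\|^\ell)^{1/\ell}$, using the operator norm for matrices and the Euclidean norm for vectors. A maximum over at most $p^2$ terms costs a factor at most $e$ in this norm. Moreover, $\|Z\|\le e\|Z\|_\ell$ with probability at least $1-p^{-2}$.

The matrix moment inequality [5, Theorem A.1], after symmetrization, gives for independent, identically distributed, centered symmetric $p\times p$ matrices

$$\Big\|\frac1n\sum_{t=1}^nZ_t\Big\|_\ell\le C\sqrt{\frac\ell n}\,\|\mathbb EZ_1^2\|^{1/2}+C\frac\ell n\|Z_1\|_\ell. \tag{5}$$

For the sample second-moment matrix $\widehat\Sigma$ of any $N(0,\Sigma)$ and any fixed vector $u$,

$$\|\widehat\Sigma\|_\ell\le C\Big(\|\Sigma\|+\frac{\mathrm{tr}\,\Sigma}n\Big),\qquad \|(\widehat\Sigma-\Sigma)u\|_\ell\le C\|\Sigma\|\,|u|\sqrt{\frac pn}. \tag{6}$$

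The first bound follows from Chevet's inequality and Gaussian concentration [23]. The second reduces to $\Sigma=I$ and $|u|=1$, where the squared norm is distributed as $(\chi_n^2/n-1)^2+\chi_n^2\chi_{p-1}^2/n^2$.

Write $E_i=\widehat R_i-R$, $D_Y=\mathrm{diag}(Y)$ and $\|W\|_{\rm col}=\max_j|We_j|$.

**Lemma 1.** *For fixed symmetric matrices $W$ and $N$,*

$$\|N\mathcal L(W\circ E_0)N\|_\ell\le C\sqrt{\frac\ell n}\,\|N\|\,\|N\mathcal L(W\circ W)N\|^{1/2}+C\frac\ell n\|N\|^2\big(\ell\|W\|_{\rm col}+\|D_YWD_Y\|_\ell\big).$$

*In addition, $\|\mathcal L(W\circ W)\|\le2\|W\|_{\rm col}^2$ and $\|D_YWD_Y\|_\ell\le C\ell\|W\|$.*

*Proof.* Let $Z=\mathcal L(W\circ(YY^T-R))$. For symmetric $B$, we have $\mathrm{Var}(Y^TBY)\le2M^2\|B\|_F^2$. Hence, for all vectors $u,v$,

$$\mathbb E(u^TZv)^2\le M^2\sum_{i<j}W_{ij}^2(u_i-u_j)^2(v_i-v_j)^2 .$$

Sum over the columns $v$ of $N$ and use $|N(e_i-e_j)|^2\le2\|N\|^2$. This gives

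$$\mathbb E(NZN)^2\preceq2M^2\|N\|^2\,N\mathcal L(W\circ W)N .$$

Next, $\mathcal L(W\circ YY^T)=\mathrm{diag}(Y\circ WY)-D_YWD_Y$. The coordinates of $WY$ are Gaussian with standard deviation at most $\sqrt M\|W\|_{\rm col}$. So the diagonal term has moment norm at most $C\ell\|W\|_{\rm col}$. Centering costs a factor two, and (5) gives the first claim.

The last two claims follow from the maximum degree bound for Laplacians and from $\|D_YWD_Y\|\le|Y|_\infty^2\|W\|$. ☐

**Theorem 3.** *Assume that $R$ has eigenvalues in $[m,M]$. Each statement holds with probability at least $1-1/p$.*

*(a) If $0<\epsilon<1$ and $\sqrt{p\log p}\le n\le p^2$, then*

$$(1-\epsilon)L_R-\delta I\preceq\widehat L\preceq(1+\epsilon)L_R+\delta I,\qquad\delta=C\frac{\sqrt{p\log p}}n .$$

*(b) If $k\ge1$ and $p^{k/(k+1)}\le n\le p$, then*

$$(1-\epsilon_k)L_H-\delta I\preceq\widehat L_k\preceq L_H+\delta I,\qquad\delta=C\log^2p\,\sqrt{\frac{p^k}{n^{k+1}}},$$

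*where $\epsilon_k=(1+k/\kappa)(1-1/\kappa)^k$.*

*Proof.* (a) We have

$$\widehat L-L_R=\mathcal L(R\circ E_0)+\mathcal L(R\circ E_1)+\mathcal L(E_1\circ E_0).$$

For each of the first two terms, apply Lemma 1 with $W=R$ and $N=(\frac\epsilon2L_R+\delta_1I)^{-1/2}$. The resulting bound is

$$C\sqrt{\frac{\ell}{n\delta_1}}+C\frac{\ell^2}{n\delta_1}.$$

This is at most $1/e$ when $\delta_1$ is a large constant times $\ell^2/n$. With probability at least $1-2p^{-2}$, both terms therefore lie between $\pm(\frac\epsilon2L_R+\delta_1I)$.

For the third term, condition on $E_1$ and apply Lemma 1 with $W=E_1$ and $N=I$. By (6), $\|E_1\|_{\rm col}$ has moment norm at most $C\sqrt{p/n}$.

To bound $D_YE_1D_Y$, condition instead on $Y$. Then $D_Y\widehat R_1D_Y$ is a sample second-moment matrix for the covariance $D_YRD_Y$. This covariance has norm at most $M|Y|_\infty^2$ and trace at most $M|Y|^2$. By (6), the joint moment norm of $D_YE_1D_Y$ is at most $C(\ell+p/n)$. Altogether,

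$$\|\mathcal L(E_1\circ E_0)\|_\ell\le C\Big(\frac{\sqrt{p\ell}}n+\frac{\ell^2\sqrt p}{n^{3/2}}+\frac{\ell^2}n+\frac{p\ell}{n^2}\Big).$$

Since $n\ge\sqrt{p\log p}$, each summand, as well as $\delta_1$, is at most $C\sqrt{p\log p}/n$.

(b) By independence, $\mathbb E\widehat\Theta_k=g(R)$, with $g(\mu)=[1-(1-\mu/M)^{k+1}]/\mu$. For $u=\mu/M$,

$$-\mu^2g'(\mu)=1-(1+ku)(1-u)^k .$$

This increases with $u$ and lies in $[1-\epsilon_k,1]$ for $\mu\in[m,M]$. Proposition 1 gives $(1-\epsilon_k)L_H\preceq\mathbb E\widehat L_k\preceq L_H$.

Put $\nu=p/n\ge1$ and $\zeta=\nu^k/n\le1$. The matrix $\widehat\Theta_k$ is a bounded linear combination of products $\Pi$ of $j\le k$ independent sample matrices. Applying (6) one factor at a time gives, for fixed $y$,

$$\|\Pi\|_\ell\le C\nu^j,\qquad\|\Pi y\|_\ell+\|\Pi^Ty\|_\ell\le C\nu^{j/2}|y|. \tag{7}$$

With $W=\mathrm{sym}(\widehat\Theta_k)$,

$$\mathbb E\widehat L_k-\widehat L_k=\mathcal L(W\circ E_0)+\mathcal L(R\circ(W-\mathbb EW)).$$

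By Lemma 1, conditionally on $W$, and (7), the first term has moment norm at most $C(\sqrt{\ell\zeta}+\ell^2\zeta)$.

For the second, telescope $\Pi-\mathbb E\Pi$ into terms $R^aE_i\Pi'$. Here $\Pi'$ has at most $k-1$ factors and is independent of $E_i$. Given $\Pi'$, the contribution of such a term is an average of $n$ independent centered copies of

$$Z=\tfrac12\mathrm{diag}(U\circ RV+V\circ RU)-\mathrm{sym}(D_URD_V),\qquad U=R^aY,\quad V=\Pi'^TY .$$

The $j$th coordinates of $V$ and $RV$ have conditional standard deviations at most $C|\Pi'e_j|$ and $C|\Pi'Re_j|$. So (7) gives $\|Z\|_\ell\le C\ell\nu^{(k-1)/2}$. By (5), the contribution has moment norm at most $C\ell^{3/2}\nu^{(k-1)/2}/\sqrt n\le C\ell^{3/2}\sqrt\zeta$.

Thus $\|\widehat L_k-\mathbb E\widehat L_k\|_\ell\le C\ell^2\sqrt\zeta$. ☐

By Theorem 1, a multiple of $\widehat L_k$ approximates $L_G$ with factor $M_G/(m_G(1-\epsilon_k))\le\kappa/(1-\epsilon_k)$. Since $\epsilon_k\to0$, this comes arbitrarily close to the optimal factor $\kappa$. The additive error vanishes when $n=p^{1-\eta'}$ with $\eta'<1/(k+1)$.

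We now turn to the sparsity class considered in [1], which follows [3]. For $0\le q<1$, with the convention $0^0=0$, let

$$\mathcal U(q,c_0)=\Big\{\mathcal H:\ \sum_{j\ne i}|h_{ij}|^q\le c_0\ \text{ for all }i\Big\}.$$

Neither $R$ nor $\Theta$ is assumed sparse. Let $T_\lambda(r)=\mathrm{sign}(r)(|r|-\lambda)_+$ act entrywise, and define

$$\widehat L_{\rm thr}=\mathcal L\big(T_\lambda(\widehat R_0)\circ T_\lambda(\widehat R_0)\big).$$

**Theorem 4.** *Assume that $R$ has eigenvalues in $[m,M]$, that $\mathcal H\in\mathcal U(q,c_0)$ and that $n\ge\log p$. Take $0<\epsilon<1$ and $\lambda=C_1\sqrt{\log p/n}$, with $C_1$ a large absolute constant. With probability at least $1-1/p$,*

$$(1-\epsilon)^4m^2L_H-\delta I\preceq\widehat L_{\rm thr}\preceq M^2L_H,\qquad\delta=Cc_0\Big(\frac{\log p}n\Big)^{1-q}.$$

*If every nonzero $|h_{ij}|$ exceeds $C\log p/n$, one may take $\delta=0$.*

*Proof.* By Bernstein's inequality [23], all entries of $E_0$ are at most $\lambda$ in absolute value with the stated probability. The thresholded entries $t_{ij}$ then satisfy $|t_{ij}|\le|r_{ij}|\le|t_{ij}|+2\lambda$. Hence $\widehat L_{\rm thr}\preceq L_R\preceq M^2L_H$.

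For the lower bound, put $\tau=4\lambda^2/(\epsilon^3m^2)$. Each pair, with indices omitted, falls in one of three cases.

- If $|r|\ge2\lambda/\epsilon$, then $|w|\le|t\theta|/(1-\epsilon)$.
- If $|r|\le\epsilon m^2|\theta|$, then $|w|\le\epsilon m^2\theta^2$.
- Otherwise $|w|\le r^2/(\epsilon m^2)\le\tau$.

Using the arithmetic–geometric mean inequality in the first case, we get for every pair

$$w\le\frac{1+\epsilon}2m^2\theta^2+\frac{t^2}{2(1-\epsilon)^3m^2}+|w|\,\mathbf 1\{|w|\le\tau\}.$$

Since $|w_{ij}|\le|h_{ij}|/m$, the last term has row sums at most $c_0m^{-q}\tau^{1-q}$. Take Laplacians and use $m^2L_\Theta\preceq L_H$ to obtain

$$\frac{1-\epsilon}2L_H\preceq\frac{\widehat L_{\rm thr}}{2(1-\epsilon)^3m^2}+2c_0m^{-q}\tau^{1-q}I .$$

This is the claimed bound. Finally, $|w_{ij}|\ge|h_{ij}|$ because $\theta_{ii}\ge1$. So the last term vanishes if all nonzero $|h_{ij}|$ exceed $\tau$. ☐

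We can now state the minimax result. Consider all networks (1) with eigenvalues in $[m,M]$ and $\mathcal H\in\mathcal U(q,c_0)$. Call $\delta$ *achievable* if some estimator, based on $n$ observations in total, satisfies (2) with probability at least $2/3$ for each of them. Let $\delta^*$ be the infimum of the achievable values. The choice $q=0$, $c_0=p$ imposes no sparsity.

**Theorem 5.** *Fix $0<m<1<M$, $K>\kappa^3$ and $0\le q<1$. Let $p\ge100$ and $\log p\le n\le p^2$. Suppose that $s=c_0(n/\log p)^q\ge1$, and put $d=\lfloor\min\{s,\sqrt{p\log p}\}\rfloor$. Then*

$$\frac1C\min\Big\{1,\ \frac dn\log\Big(1+\frac{p\log p}{d^2}\Big)\Big\}\ \le\ \delta^*\ \le\ C\min\Big\{1,\ \frac{s\log p}n,\ \frac{\sqrt{p\log p}}n\Big\}.$$

*In particular:*

- *if $s\ge\sqrt{p\log p}$, then $\delta^*\asymp\min\{1,\sqrt{p\log p}/n\}$;*
- *if $s\le p^{1/2-\eta}$ for a fixed $\eta>0$, then $\delta^*\asymp\min\{1,s\log p/n\}$.*

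*The lower bound holds for every $K$, already for networks consisting of one star and isolated vertices.*

*Proof.* *Upper bound.* By Theorem 1 and Proposition 1, $m^3L_G\preceq L_R\preceq M^3L_G$. Hence $\|L_G\|\le C$, and the zero matrix achieves $\delta=C$.

The other two rates come from Theorem 3(a), with two batches of size $\lfloor n/2\rfloor$, and from Theorem 4 combined with Theorem 1. In each case, take $\epsilon$ small in terms of $K$ and rescale the estimator. If the batches are too small for Theorem 3(a), the bound $\delta=C$ already suffices.

*Lower bound.* Put $y=p\log p/d^2\ge1$ and $\gamma=\min\{1-m,M-1,1/2\}$. Define

$$\rho^2=\min\Big\{\frac{\log(1+y)}{16n},\ \frac{\gamma^2}d\Big\}.$$

The null network is empty. To draw an alternative, first choose a vertex $v$ uniformly among the first $\lfloor p/2\rfloor$. Among the remaining vertices, fix $d$ disjoint groups of size $N=\lfloor p/(2d)\rfloor\ge p/(4d)$. In each group, independently choose a uniform parent of $v$, with coefficient $\pm\rho$ and a uniform sign.

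If $b$ is the coefficient vector, then $R=I+\Delta$ with $\Delta=e_vb^T+be_v^T$. Since $|b|\le\gamma$, the spectrum lies in $[m,M]$. The Hadamard graph is the star itself, and

$$|h_{uv}|\le\frac{\rho^2}{1-d\rho^2}\le\frac{\log p}n .$$

As $d\le s$, it follows that $\mathcal H\in\mathcal U(q,c_0)$.

Under the null, (2) forces every diagonal entry of the estimator to be at most $\delta$. Under an alternative, it forces entry $(v,v)$ to be at least $d\rho^2-\delta$. An achievable $\delta<d\rho^2/2$ would therefore give a test with both errors at most $1/3$. The total variation distance between the null and the mixture of alternatives would then be at least $1/3$.

We bound this distance through the $\chi^2$ divergence. For two independent alternatives, a Gaussian integral gives

$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-n/2}.$$

If $v\ne v'$, then $\Delta\Delta'$ is nilpotent and the determinant is $1$. If $v=v'$, the determinant is $(1-b^Tb')^2$.

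Here $|b^Tb'|\le1/4$, so $(1-b^Tb')^{-n}\le e^{2nb^Tb'}+e^{-2nb^Tb'}$. Also, $b^Tb'/\rho^2$ is a sum of $d$ independent variables. Each equals $1$ or $-1$ with probability $1/(2N)$ each, and is zero otherwise. Therefore

$$\chi^2\le\frac2{\lfloor p/2\rfloor}\exp\Big(\frac dN\big(\cosh(2n\rho^2)-1\big)\Big).$$

We have $\cosh(2n\rho^2)-1\le(1+y)^{1/8}-1\le y/8$ and $d/N\le4d^2/p$. The exponent is thus at most $\frac12\log p$, and

$$\chi^2\le\frac{2\sqrt p}{\lfloor p/2\rfloor}<\frac49 .$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$. Hence $\delta^*\ge d\rho^2/2$, as required. ☐

**Remark 1.** *The matrix $\widehat L$ can be turned into a sparse graph with nonnegative weights. A semidefinite program finds $W\ge0$ such that $\mathcal L(W)$ satisfies the inequalities of Theorem 3(a) in place of $L_R$. The choice $W=R\circ R$ shows that it is feasible. Any solution agrees with $L_R$ up to a factor $(1+\epsilon)/(1-\epsilon)$ and an additive error $2\delta/(1-\epsilon)$. By [2], it can be reduced to $O(p/\epsilon^2)$ edges at the cost of another factor $1+\epsilon$.*

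**Remark 2.** *Unit variances are only a convenience. The weights $w_{ij}$ are invariant under rescaling, and the upper bounds use only eigenvalue bounds for the covariance. One may therefore standardize with an extra batch of $O(\epsilon^{-2}\log p)$ observations, which changes $m$ and $M$ by factors $1+O(\epsilon)$. By Proposition 2, the upper bounds also cover hidden common causes under its assumptions, with a larger $K$.*

## V. Illustration on exact examples

**A lost edge.** Before standardization, let $Y_1=\xi_1$, $Y_2=Y_1+\xi_2$ and $Y_3=Y_2-Y_1+\xi_3$. The edges $12,13,23$ have weights $1,1,2$. Their Hadamard weights are $2,0,1$, so the edge $13$ is lost. This is unavoidable, because $1\to2\leftarrow3$ generates the same distribution. The three single-vertex cuts are $2,3,3$ in the network and $2,3,1$ in the Hadamard graph. Their ratios lie between $m_G=1-1/\sqrt2$ and $M_G=1+1/\sqrt2$.

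**A common cause.** Let one root have $2k$ children, each with coefficient $1/\sqrt2$. Consider the cut that separates $k$ children from the other vertices.

| Edge weights | Weight of the cut |
|---|---|
| True network | $k$ |
| Hadamard graph | $k$ |
| Squared correlations | $k/2+k^2/4$ |
| Squared partial correlations | $k/(2k+1)$ |

The two classical graphs err by unbounded factors in opposite directions, while the Hadamard graph is exact. The condition number grows with $k$ here, so Theorem 1 applies uniformly but the bounds of Section IV do not.

**A dense network.** Take two layers of $p/2$ variables, with independent variables in the first. Let the coefficient matrix have entries of size $O(p^{-1/2})$ and operator norm at most $1/2$. Deleting one edge changes the distribution by a Kullback–Leibler divergence $O(1/p)$, so no given edge can be tested when $n\ll p$.

Nevertheless, $R$ is well conditioned and $L_H=L_G$. Theorem 3(a) approximates all cuts within a constant factor, up to an error $o(|S|)$, once $n\gg\sqrt{p\log p}$. Theorem 3(b) brings the factor to $1+\epsilon$ with $p^{1-\eta'}$ observations.

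## VI. Conclusion

For well-conditioned Gaussian networks, the normalized Hadamard graph approximates the Laplacian of the true network with the best possible worst-case factor, whatever the density and the path cancellations. With a larger constant factor, about $\sqrt{p\log p}$ observations are necessary and sufficient for a small additive error. Sparsity of the Hadamard product alone lowers this to $s\log p$ when $s\le p^{1/2-\eta}$.

These guarantees concern cuts and spectra. They do not identify individual edges, orientations or shortest paths. Three questions remain open. We do not know the optimal additive error for factors between $\kappa$ and $\kappa^3$. The bounds of Theorem 5 differ by at most a logarithmic factor when $s$ is close to $\sqrt p$. Finally, Theorem 1 needs only well-conditioned parent sets, whereas our estimators need a well-conditioned $R$.
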